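# SINGULAR INITIAL DISTRIBUTIONS AND THE EXISTENCE OF OPTIMAL CONTROLS FOR NONSTOPPING SYSTEMS WITH MEASURABLE TIME-INDEPENDENT COSTS

Claude

*Autonomous unpublished manuscript*

UDC 517.977

**Introduction.** We consider the controlled differential equation

$$\frac{dy}{dt}(t)=f[y(t),u(t),t],\qquad y(0)=a,\tag{0.1}$$

and the problem of minimizing the functional

$$\Phi[u(\cdot)]=M\int_0^T\varphi[y(t)]\,dt.\tag{0.2}$$

Here $a$ is a random vector in $\mathbf R^n$, $n\ge2$, with distribution $\mu$. The controls are nonrandom, take values in a compact set $\Delta$, and may be relaxed. The function $\varphi$ is only Borel measurable.

For an arbitrary $\mu$, the existence of an optimal control rests on semicontinuity of the cost; see, for example, [2]. Dokuchaev [1] showed that randomness of $a$ can replace semicontinuity. If $\mu$ has a density in $L_2(\mathbf R^n)$, and $f$ is bounded together with two $x$-derivatives, his integral estimate gives

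$$M\int_0^T|\varphi[y(t)]|\,dt\le c\,\|\varphi\|_{L_2(\mathbf R^n)},\tag{0.3}$$

and an optimal relaxed control exists for every $\varphi\in L_2(\mathbf R^n)$ ([1], Theorem 2.2). The hypothesis on $\mu$ involves neither $f$ nor $\varphi$. We ask how far it can be weakened.

If the cost may depend on time, or if the system may stand still, then a density is necessary (Theorem 1.1). The answer changes for time-independent costs and *nonstopping* systems, those for which $0\notin\operatorname{conv}f(x,\Delta,t)$ for all $x,t$. We call $\mu$ *universal* if an optimal relaxed control exists for every bounded Borel $\varphi(x)$ and every nonstopping system whose right side is bounded and continuous, with a bounded Hölder $x$-derivative. Our main result is that a universal distribution carried by a set of finite Hausdorff $h$-measure exists if and only if

$$\liminf_{r\to+0}\frac{h(r)}{r^{n-1}}=0.\tag{0.4}$$

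For necessity, one explicit linear system serves as a counterexample for every $\mu$ that charges a set of finite $(n-1)$-dimensional measure (Theorem 1.2). For sufficiency, we construct a singular distribution that works for all the above systems at once (Theorem 2.1). We also construct a distribution on a compact set of dimension $n-1$ for which, for these systems, both (0.3) and the existence theorem hold for all $\varphi\in L_2(\mathbf R^n)$ (Theorem 3.1).

The closest results known to us belong to geometric measure theory. A set of $\sigma$-finite $(n-1)$-dimensional measure can be covered by straight tubes of arbitrarily small total cross-section [3]. Shmerkin and Suomala constructed sets of dimension $n-1$ that cannot be so covered, and random fractal measures all of whose orthogonal projections are absolutely continuous [4, 5]. Projections correspond to constant right sides in (0.1). The papers [4, 5] also treat certain classes of curves, whereas we need estimates for nonlinear flows driven by arbitrary measurable controls.

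Several of our tools are borrowed. Lemma 1.1 is a variant of James's weak compactness theorem [7], obtained from Simons's inequality [8]. The controls in Theorem 1.2 are "Venetian blinds," which Chang and Csörnyei [6] used to move rectifiable sets through a small area. Lemma 2.3 follows the method of Kolmogorov and Tikhomirov [9]. Part 3 combines random convolutions in the spirit of Salem [10] with linearization at each scale, as in [11].

Below, $M$ is expectation, $\operatorname{mes}$ is Lebesgue measure, and $B(x,r)$ is a closed ball. A gauge is a continuous increasing function $h$ with $h(0)=0$. Its Hausdorff measure is denoted by $\mathscr H^h$, and by $\mathscr H^{n-1}$ if $h(r)=r^{n-1}$. Rescaling time, we take $T=1$.

**1. Occupation Measures and Nonexistence of Optimal Controls.** We use the following conditions.

I. The set $\Delta\subset\mathbf R^m$ is compact, and $f:\mathbf R^n\times\Delta\times[0,1]\to\mathbf R^n$ is bounded and continuous. The derivative $\partial f/\partial x$ exists, is bounded, and satisfies a Hölder condition in $x$ with some positive exponent, uniformly in $u,t$.

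II. $0\notin\operatorname{conv}f(x,\Delta,t)$ for all $x,t$.

The systems in Theorem 2.2 of [1] satisfy I. Universality refers to all systems satisfying I and II.

Let $\mathscr U_R$ be the set of relaxed controls, i.e., measurable functions of $t$ whose values are probability measures on $\Delta$. For such a control, $f$ is averaged over $u(t)$ in (0.1). In the usual weak topology $\mathscr U_R$ is compact and metrizable, and trajectories depend continuously on the control [12]. Thus $\Phi$ is continuous if $\varphi$ is bounded and continuous. We define the occupation measure

$$Q_u(F)=M\int_0^1\mathbf 1_F[y(t)]\,dt,$$

so that $\Phi[u]=\int\varphi\,dQ_u$.

All our counterexamples have the form

$$\frac{dy}{dt}=b(t)+u(t),\qquad u(t)\in\Delta=B(0,1/2)\subset\mathbf R^n,\tag{1.1}$$

with $b$ continuous. Here relaxed and ordinary controls give the same trajectories. Conditions I and II hold for

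$$b(t)=(\cos2\pi t,\ \sin2\pi t,\ 0,\dots,0).\tag{1.2}$$

**LEMMA 1.1.** For any $\mu$ and any system satisfying I, the following are equivalent:

a) an optimal control in $\mathscr U_R$ exists for every bounded Borel $\varphi$;

b) $\sup_uQ_u(F_k)\to0$ whenever Borel sets $F_k$ decrease to the empty set;

c) $\Phi$ is continuous on $\mathscr U_R$ for every bounded Borel $\varphi$.

If b) fails for a sequence $F_k$, then a) fails for some $\varphi=-\sum\lambda_k\mathbf 1_{F_k}$ with $\lambda_k\ge0$ and $\sum\lambda_k=1$.

**LEMMA 1.2.** For system (1.1), suppose there are a number $c>0$, open subsets $U_k$ of a fixed ball, and controls $u_k$ such that

$$\operatorname{mes}U_k\to0,\qquad |u_k(t)|\le3/8,\qquad Q_{u_k}(U_k)\ge c.$$

Then there is a bounded Borel $\varphi$ with compact support for which no optimal control exists.

**THEOREM 1.1.** Suppose that $\mu$ is not absolutely continuous. Then system (1.1) with $b=0$ has no optimal control for some bounded Borel cost $\varphi(x)$, and system (1.1), (1.2) has none for some bounded Borel cost $\varphi(x,t)$. Both costs can be taken with compact support.

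**THEOREM 1.2.** Suppose that $\mu(E)>0$ for a Borel set $E$ of $\sigma$-finite measure $\mathscr H^{n-1}$. Then there is a bounded Borel $\varphi(x)$ with compact support for which system (1.1), (1.2) has no optimal control. In particular, $\mu$ is not universal.

For example, let $\mu$ be uniform on the unit sphere, and write $y(t)=a+\gamma(t)$. The Jacobian of $(x,t)\mapsto x+\gamma(t)$ on the product of the sphere and $[0,1]$ is $|x\cdot\gamma'(t)|$, which is nonzero almost everywhere. By the area formula every $Q_u$ has a density, so $\Phi$ does not change when $\varphi$ is modified on a null set. Nevertheless the minimum need not be attained.

*Proof of Lemma 1.1.* Simons's inequality [8] states the following. Let $g_k$ be a uniformly bounded sequence of real functions on a set. Suppose that $\sum\lambda_kg_k$ attains its supremum whenever $\lambda_k\ge0$ and $\sum\lambda_k=1$. Then

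$$\sup_u\limsup_{k\to\infty}g_k(u)\ge\inf\{\sup_ug(u):\ g\in\operatorname{conv}\{g_k\}\}.$$

Suppose that b) fails, and take $g_k(u)=Q_u(F_k)$. The left side is zero. Every finite convex combination of the $g_k$ dominates one of them, so the right side is at least $\inf_k\sup_uQ_u(F_k)>0$. Hence some $\sum\lambda_kg_k$ has no maximum. This proves the last assertion and shows that a) implies b).

Assume b). If bounded Borel functions $\varphi_k$ increase to a bounded function $\varphi$, then the sets $\{\varphi-\varphi_k>\varepsilon\}$ decrease to the empty set. The corresponding functionals therefore converge uniformly on $\mathscr U_R$. Thus the bounded Borel costs with continuous $\Phi$ form a linear space that is closed under such limits and contains all bounded continuous functions. The monotone class theorem gives c). Finally, c) implies a) by compactness.

*Proof of Lemma 1.2.* Passing to a subsequence, we assume that $\sum\operatorname{mes}U_k<\infty$. Put $G_k=\bigcup_{j\ge k}U_j$ and $Z=\bigcap G_k$. Then $\operatorname{mes}Z=0$, and the bounded sets $F_k=G_k\setminus Z$ decrease to the empty set.

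Fix $k$ and let $\tau=c/4$. For $|z|\le\tau/8$, adding $z/\tau$ to $u_k$ on $[0,\tau]$ gives an admissible control $u^z$. For $t\ge\tau$ its trajectories are those of $u_k$ shifted by $z$. By Fubini's theorem, $Q_{u^z}(Z)\le\tau$ for almost all $z$. Since $G_k$ is open, Fatou's lemma gives $Q_{u^z}(G_k)\ge3c/4$ for all sufficiently small $z$. Hence $\sup_uQ_u(F_k)\ge c/2$ for every $k$, and Lemma 1.1 applies.

*Proof of Theorem 1.1.* Choose a compact null set $K$ with $\mu(K)>0$. For $b=0$, apply Lemma 1.2 with $u_k=0$ and with $U_k$ the open $1/k$-neighborhood of $K$. If $\varphi$ is the resulting cost, then the cost $\varphi(x-\int_0^tb(s)\,ds)$ produces the same functional for system (1.1), (1.2).

*Proof of Theorem 1.2.* We may assume that $\mathscr H^{n-1}(E)<\infty$. We verify the hypothesis of Lemma 1.2.

For a point $t_0\in(0,1)$, to be chosen below, put $v=b(t_0)$. Take an interval $J=[t_1,t_2]$ around $t_0$ on which $|b(t)-v|\le1/8$. Our controls vanish outside $J$. On $J$, any velocity in $B(v,1/4)$ is produced by a control with $|u|\le3/8$.

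First suppose that $\mu$ vanishes on every $C^1$ hypersurface. The set $E$ is the union of a part covered by countably many such hypersurfaces and a purely $(n-1)$-unrectifiable Borel part ([13], Chap. 15). The latter contains a compact set $K$ with $\mu(K)>0$. By the Besicovitch–Federer theorem ([13], Theorem 18.1), a purely unrectifiable Borel set of finite measure $\mathscr H^{n-1}$ has a null orthogonal projection onto almost every hyperplane. Take any $t_0$, and choose $w\in B(v,1/4)$ such that the projection of $K$ along $w$ is null. When $K$ moves with velocity $w$ during $J$, it sweeps out a compact null set whose occupation measure is at least $\mu(K)\operatorname{mes}J$. We take shrinking neighborhoods of this set as the $U_k$.

Now suppose that $\mu$ charges a $C^1$ hypersurface. There are a compact subset $K$ of this hypersurface with $\mu(K)>0$, a continuous unit normal $\nu(x)$ on $K$, and a unit vector $e$ such that $|\nu(x)-e|\le1/9$ on $K$. By (1.2) we can choose $t_0$ so that $v\cdot e=0$. The vector $v+\lambda e$ is tangent to the hypersurface at $x\in K$ when $\lambda$ equals

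$$\lambda(x)=-\frac{\nu(x)\cdot v}{\nu(x)\cdot e}\in[-1/8,1/8].$$

Fix $k$, and put $\lambda_i=-1/8+i/(4k)$ for $0\le i\le k$. By inner regularity there are disjoint compact sets $K_1,\dots,K_k\subset K$ such that $\lambda(x)\in[\lambda_{i-1},\lambda_i]$ on $K_i$ and $\sum\mu(K_i)\ge\mu(K)/2$.

We construct continuous piecewise linear functions $g_0,\dots,g_k$ on $J$ and finite unions of closed intervals $J=J_0\supset J_1\supset\dots\supset J_k$. The function $g_i$ will have slope $\lambda_i$ on $J_i$ and slope $-1/4$ elsewhere. Let $g_0(t)=\lambda_0(t-t_1)$. To obtain $g_i$, divide $J_{i-1}$ into short intervals. On each of them replace $g_{i-1}$ by a broken line with the same endpoints and two links, of slopes $\lambda_i$ and $-1/4$. Then

$$\frac{\operatorname{mes}J_i}{\operatorname{mes}J_{i-1}}=\frac{\lambda_{i-1}+1/4}{\lambda_i+1/4},\qquad\text{so that}\quad\operatorname{mes}J_k=\frac13\operatorname{mes}J.$$

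Refining the division makes $\sup|g_i-g_{i-1}|$ as small as we please.

For $t\in J$ put $\gamma_i(t)=\int_0^{t_1}b(s)\,ds+(t-t_1)v+g_i(t)e$, and consider the compact sets

$$S_i=\{x+\gamma_i(t):\ x\in K_i,\ t\in J_i\},\qquad 1\le i\le k.$$

On $K_i\times J_i$ the Jacobian of $(x,t)\mapsto x+\gamma_i(t)$ is $|\nu(x)\cdot e|\,|\lambda_i-\lambda(x)|\le1/k$. By the area formula there is $d_i\in(0,1)$ such that the open $d_i$-neighborhood $O_i$ of $S_i$ satisfies

$$\operatorname{mes}O_i\le Ck^{-1}\mathscr H^{n-1}(K_i)+k^{-2},$$

where $C$ depends only on $n$. We fix $d_i$ immediately after constructing $g_i$, and at every later step $l$ we require that $\sup|g_l-g_{l-1}|<d_i/k$. Then $x+\gamma_k(t)\in O_i$ for $x\in K_i$ and $t\in J_k$.

Let $u_k$ be the control that produces the velocity $\gamma_k'$ on $J$, and let $U_k=\bigcup_iO_i$. These sets lie in a fixed ball, and

$$\operatorname{mes}U_k\le\frac{C\mathscr H^{n-1}(K)+1}{k},\qquad Q_{u_k}(U_k)\ge\frac16\,\mu(K)\operatorname{mes}J.$$

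This proves Theorem 1.2.

**2. Construction of Universal Distributions.** We now show that the obstruction in Theorem 1.2 is exact on the scale of Hausdorff measures.

**THEOREM 2.1.** Let the gauge $h$ satisfy (0.4). There is a probability measure $\mu$ with compact support $E$ such that $\mathscr H^h(E)=0$ and the following holds. For every system satisfying I and II and every bounded Borel $\varphi(x)$, the functional (0.2) is continuous on $\mathscr U_R$ and attains its minimum.

**COROLLARY 2.1.** A universal distribution carried by a set of finite measure $\mathscr H^h$ exists if and only if (0.4) holds. The least Hausdorff dimension of a set carrying a universal distribution is $n-1$.

Indeed, if (0.4) fails, then $\mathscr H^{n-1}\le C\mathscr H^h$, and Theorem 1.2 applies. For the last assertion, take $h(r)=r^{n-1}/\log(1/r)$ for small $r$.

To treat all systems together we introduce countably many classes of motions. For an integer $L\ge1$, put $\alpha=1/L$. Let $\mathscr X_L$ consist of the families $X=(X_t)_{0\le t\le1}$ of $C^1$ diffeomorphisms of $\mathbf R^n$ such that $X_0$ is the identity and

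$$|DX_t|\le L,\qquad|(DX_t)^{-1}|\le L,\qquad\|X_t-X_s\|_{C^{1,\alpha}}\le L|t-s|,\tag{2.1}$$

$$|X_t(z)-X_s(z)|\ge|t-s|/L\qquad(|z|\le2,\ |t-s|\le1/L).\tag{2.2}$$

The norm in (2.1) is the sum of the suprema of a mapping and its derivative and the $\alpha$-Hölder constant of the derivative. Dividing $[0,1]$ into $L$ equal intervals, we obtain from (2.2)

$$\operatorname{mes}\{t:\ X_t(z)\in B(y,r)\}\le2L^2r\qquad(|z|\le2,\ y\in\mathbf R^n,\ r>0).\tag{2.3}$$

For a finite signed measure $\sigma$, let $Q_X\sigma=\int_0^1(X_t)_*\sigma\,dt$, where $(X_t)_*\sigma$ is the image of $\sigma$ under $X_t$. The operator $Q_X$ does not increase total variation. If $X$ is the flow of a control $u$, then $Q_X\mu=Q_u$.

We identify absolutely continuous measures with their densities, write $\|\cdot\|_p$ for the norm in $L_p(\mathbf R^n)$, and put $w_\delta(x)=\delta^{-n}w(x/\delta)$. We fix a smooth probability density $\beta$ supported in $B(0,1)$. From now on, constants $C$ depend only on $n$, $L$, and $\beta$ unless otherwise stated.

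**LEMMA 2.1.** If a system satisfies I and II, then the flows of all its relaxed controls belong to a single class $\mathscr X_L$.

**LEMMA 2.2.** Let $G$ and $\widetilde G$ be diffeomorphisms of $\mathbf R^n$ whose derivatives, together with their inverses and their $\alpha$-Hölder constants, are bounded by $L$. Suppose that $0<\delta\le1$, $0\le\eta\le L$, and

$$|G(z)-\widetilde G(z)|\le\eta\delta,\qquad|DG(z)-D\widetilde G(z)|\le\eta.$$

Let $w$ be a Lipschitz function supported in $B(0,2)$. Then the images of $w_\delta(\cdot-z)$ under $G$ and $\widetilde G$ are supported in $B(G(z),3L\delta)$, and their densities differ by at most $C\operatorname{Lip}(w)(\eta+\delta^\alpha)\delta^{-n}$.

**LEMMA 2.3.** Let $d=n-1+\alpha/2$ and $0<\varepsilon\le1$. Suppose that, for every $r\in[\frac12\varepsilon^{1/(1+\alpha)},1]$, a set $E\subset\mathbf R^n$ has an $r$-dense subset of at most $C_0r^{-d}$ points. Then $\mathscr X_L$ can be divided into at most $\exp(C\varepsilon^{1-n})$ classes so that, for $X$ and $Y$ in the same class,

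$$|X_t(z)-Y_t(z)|\le C\varepsilon,\qquad|DX_t(z)-DY_t(z)|\le C\varepsilon^{\alpha/2}\qquad(z\in E,\ 0\le t\le1).\tag{2.4}$$

Here $C$ also depends on $C_0$.

*Proof of Lemma 2.1.* By the variational equation and Gronwall's lemma, $DX_t$, its inverse, and its Hölder constant are bounded uniformly in $t$ and in the control. The exponent is that of condition I. Thus the mappings $x\mapsto f[X_t(x),u(t),t]$ are uniformly bounded in $C^{1,\alpha}$, with a bound independent of $\alpha$ as long as $\alpha$ does not exceed that exponent. Integration in $t$ gives (2.1) for all large $L$.

Trajectories starting in $B(0,2)$ remain in a fixed compact set. On this set the distance from zero to $\operatorname{conv}f(x,\Delta,t)$ is at least some $2c>0$, by continuity. Hence, given $z$ and $s$, there is a unit vector $e$ with $e\cdot f(X_s(z),v,s)\ge2c$ for all $v\in\Delta$. By uniform continuity there is $\tau>0$, independent of $z$, $s$, and the control, such that $e\cdot f(X_t(z),v,t)\ge c$ for $|t-s|\le\tau$. Integration gives (2.2) for all large $L$.

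*Proof of Lemma 2.2.* The assertion about supports follows from the Lipschitz bounds. For $y\in B(G(z),3L\delta)$, the points $x=G^{-1}(y)$ and $\tilde x=\widetilde G^{-1}(y)$ lie in $B(z,4L^2\delta)$. On this ball, Taylor's formula gives $|G-\widetilde G|\le C(\eta+\delta^\alpha)\delta$. Consequently

$$|x-\tilde x|\le C(\eta+\delta^\alpha)\delta.$$

Comparison with the derivatives at $z$ also gives $|DG(x)-D\widetilde G(\tilde x)|\le C(\eta+\delta^\alpha)$. The two densities at $y$ are $w_\delta(x-z)/|\det DG(x)|$ and $w_\delta(\tilde x-z)/|\det D\widetilde G(\tilde x)|$. Since $\sup|w|\le2\operatorname{Lip}(w)$, the lemma follows.

*Proof of Lemma 2.3.* We use an elementary fact [9]. The functions on $[0,1]$, with values in a fixed Euclidean space, that vanish at zero and have Lipschitz constant at most $\Lambda$ can be divided into at most $\exp(C\Lambda/\theta)$ classes of uniform diameter at most $\theta$. For $\Lambda\le\theta/2$ one class suffices. Otherwise one records the values, rounded to a small multiple of $\theta$, at $O(\Lambda/\theta)$ equally spaced times; each rounded value leaves boundedly many choices for the next.

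Let $r_i=2^{-i}$, and let $k\ge0$ be the first index with $r_k\le\varepsilon^{1/(1+\alpha)}$. For $0\le i\le k$, choose an $r_i$-dense set $P_i\subset E$ of at most $C_0r_i^{-d}$ points. To each $z\in P_i$ with $i\ge1$, assign a parent $z'\in P_{i-1}$ with $|z-z'|\le r_{i-1}$, and two functions of $t$:

$$X_t(z)-X_t(z')-DX_t(z')(z-z'),\qquad r_i[DX_t(z)-DX_t(z')].$$

For $z\in P_0$ use $X_t(z)-z$ and $DX_t(z)-DX_0(z)$ instead. All these functions vanish at $t=0$. By (2.1), those of level $i$ have Lipschitz constants at most $Cr_i^{1+\alpha}$.

Put

$$S=\sum_{i=0}^kr_i^{(1+\alpha-d)/2},\qquad\varepsilon_i=\varepsilon S^{-1}r_i^{(1+\alpha-d)/2},$$

so that $\sum\varepsilon_i=\varepsilon$. Classify the motions by recording every function of level $i$ to accuracy $\varepsilon_i$. The logarithm of the number of classes is at most

$$C\sum_{i=0}^kr_i^{1+\alpha-d}/\varepsilon_i=CS^2/\varepsilon.$$

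If $n=2$, then $d<1+\alpha$, so $S\le C$. If $n\ge3$, then $d>1+\alpha$, and

$$S^2/\varepsilon\le Cr_k^{-d}\le C\varepsilon^{-d/(1+\alpha)}\le C\varepsilon^{1-n}.$$

In both cases the number of classes is as asserted.

Let $X$ and $Y$ belong to one class, fix $t$, and put $W=X_t-Y_t$. For $z\in E$, choose $z_k\in P_k$ with $|z-z_k|\le r_k$, and let $z_{k-1},\dots,z_0$ be its successive parents. Then $|W(z_0)|\le\varepsilon_0$, and

$$|DW(z_i)|\le\sum_{l\le i}\varepsilon_l/r_l,\qquad|W(z_i)|\le|W(z_{i-1})|+r_{i-1}|DW(z_{i-1})|+\varepsilon_i.$$

Since $\sum_{i>l}r_{i-1}\le2r_l$, we obtain $|W(z_k)|\le3\varepsilon$. Also $|DW(z_k)|\le\varepsilon/r_k$. Taylor's formula and the Hölder condition now give

$$|W(z)|\le4\varepsilon+2Lr_k^{1+\alpha},\qquad|DW(z)|\le\varepsilon/r_k+2Lr_k^\alpha,$$

which implies (2.4).

*Proof of Theorem 2.1.* We first choose scales $\delta_j$ and tolerances $\eta_j$. By (0.4) there are numbers $\rho_i\to0$, $i\ge1$, with

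$$h(4\rho_i)\le2^{-(n+3)i}\rho_i^{n-1}.$$

Define integers $j_i$ by $j_i^2-j_i\le\log_2(1/\rho_i)<j_i^2+j_i$. We take the $\rho_i$ to decrease so fast that $j_1\ge3$ and $j_{i+1}\ge j_i+2$. For $j\ge0$ put

$$(\delta_j,\eta_j)=\begin{cases}(\rho_i,\,2^{-i})&\text{if }j=j_i,\\(2^{-j^2},\,2^{-j})&\text{otherwise,}\end{cases}\qquad N_j=\lceil\eta_j^{-n-2}\delta_j^{1-n}\rceil.$$

Then $\sum\eta_j<\infty$, $\eta_j\ge2^{-j}$, and $\delta_{j+1}/\delta_j\le\min(1/2,2^{-j})$. Moreover,

$$\log_2(1/\delta_j)=j^2+O(j),\qquad\log_2N_j=(n-1)j^2+O(j).\tag{2.5}$$

Let $\mu_0=\beta$. Given $\mu_{j-1}$, with support $E_{j-1}$, we shall select points $z_1,\dots,z_{N_j}\in E_{j-1}$ and put

$$\mu_j=\frac1{N_j}\sum_{p=1}^{N_j}\beta_{\delta_j}(\cdot-z_p).$$

Whatever points are selected, $E_j\subset B(0,2)$, and for each $l\le j$ the set $E_j$ lies in the $N_l$ balls of radius $2\delta_l$ centered at the points of step $l$. For $1\le l\le j$ and $\delta_l\le r\le\delta_{l-1}$, it follows from (2.5) that $E_j$ has an $r$-dense subset of at most

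$$CN_l\le C\delta_{l-1}^{-d}\le Cr^{-d}$$

points. For fixed $L$ and large $j$ we also have $\frac12(\eta_j\delta_j)^{1/(1+\alpha)}\ge\delta_{j-1}$. Lemma 2.3 then applies to $E_{j-1}$ with $\varepsilon=\eta_j\delta_j$, and its constants do not depend on $j$ or on the earlier selections.

We now describe the selection at step $j$, omitting the index $j$ from $\delta$, $\eta$, and $N$. Fix $L$, and let $j$ be large. For $X\in\mathscr X_L$ and $|z|\le2$, let

$$q_X^z=Q_X[\beta_\delta(\cdot-z)].$$

This is a probability density supported in $B(0,3+L)$. A time $t$ contributes to $q_X^z(y)$ only if $|X_t(z)-y|\le L\delta$. Hence (2.3) gives $q_X^z\le C\delta^{1-n}$, and so $\|q_X^z\|_2^2\le C\delta^{1-n}$.

Let $z_1,\dots,z_N$ be independent with distribution $\mu_{j-1}$, and put

$$Z(X)=\|Q_X\mu_j-Q_X(\mu_{j-1}*\beta_\delta)\|_1=\Bigl\|\frac1N\sum_{p=1}^N\bigl(q_X^{z_p}-Mq_X^{z_p}\bigr)\Bigr\|_1.$$

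The Cauchy–Schwarz inequality and independence give

$$MZ(X)\le C(N^{-1}\delta^{1-n})^{1/2}\le C\eta.$$

We use the bounded differences inequality [14]: if $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $2/N$, then

$$P(Z\ge MZ+\theta)\le\exp(-N\theta^2/2)\qquad(\theta>0).\tag{2.6}$$

Apply this with $\theta=\eta$ to $Z(X)$, for one representative $X$ of each class in Lemma 2.3. The probability that $Z(X)\ge MZ(X)+\eta$ for some representative is at most

$$\exp\Bigl\{\Bigl(C-\frac1{2\eta}\Bigr)(\eta\delta)^{1-n}\Bigr\}.\tag{2.7}$$

If $X$ and $Y$ are in the same class, then (2.4) and Lemma 2.2 give

$$|Z(X)-Z(Y)|\le2\sup_{z\in E_{j-1}}\|q_X^z-q_Y^z\|_1\le C(\eta+\delta^{\alpha/2}).$$

Thus, outside an event of probability at most (2.7),

$$\sup_{X\in\mathscr X_L}Z(X)\le C(\eta_j+\delta_j^{\alpha/2}).\tag{2.8}$$

For each $L$ the bound (2.7) tends to zero as $j\to\infty$ and does not depend on the earlier selections. Hence there are integers $L_j\ge0$ tending to infinity such that, with positive probability, (2.8) holds at step $j$ for all $1\le L\le L_j$. We fix such a selection at each step.

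Since $\mu_{j-1}$ is an average of translates of $\beta_{\delta_{j-1}}$, we have $\|\mu_{j-1}*\beta_{\delta_j}-\mu_{j-1}\|_1\le C\delta_j/\delta_{j-1}$. Together with (2.8), this yields

$$\sum_{j\ge1}\ \sup_{X\in\mathscr X_L}\|Q_X\mu_j-Q_X\mu_{j-1}\|_1<\infty\qquad\text{for every }L.\tag{2.9}$$

Let $\mu$ be a weak limit of a subsequence of the $\mu_j$, and let $E$ be its support. For every $j$, the set $E$ is covered by $N_j$ balls of diameter $4\delta_j$. For $j=j_i$ we have $N_jh(4\delta_j)\le2^{1-i}$. Therefore $\mathscr H^h(E)=0$.

Along the same subsequence, $Q_X\mu_j\to Q_X\mu$ weakly. By (2.9), the measure $Q_X\mu$ has a density, and $Q_X\mu_j\to Q_X\mu$ in $L_1(\mathbf R^n)$ uniformly on $\mathscr X_L$. For any Borel set $F$ and any $j$,

$$Q_X\mu(F)\le\|Q_X\mu-Q_X\mu_j\|_1+L^n\|\mu_j\|_\infty\operatorname{mes}\bigl(F\cap B(0,3+L)\bigr).$$

Take sets $F=F_k$ decreasing to the empty set, and let first $k$ and then $j$ tend to infinity. In view of Lemma 2.1, we obtain condition b) of Lemma 1.1 for every system satisfying I and II. This proves Theorem 2.1.

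**3. An Integral Estimate for a Singular Distribution.** The costs in [1] may be unbounded. They too can be handled in dimension $n-1$, although the following construction does not prescribe the gauge.

**THEOREM 3.1.** There is a probability measure $\mu$, with compact support of Hausdorff dimension $n-1$, that has the following properties. For every system satisfying I and II, estimate (0.3) holds for all Borel $\varphi\in L_2(\mathbf R^n)$, with $c$ independent of $\varphi$ and of $u\in\mathscr U_R$. For each such system and cost, an optimal control exists in $\mathscr U_R$. No distribution carried by a set of smaller dimension has these properties.

*Proof.* For $j\ge1$ we now put

$$R_j=2^j,\qquad N_j=j^5R_j^{n-1},\qquad\delta_j=\delta_{j-1}/R_j,\qquad\delta_0=1.$$

Fix $j$, and omit it from $R_j$ and $N_j$. There is an average $\sigma$ of $N$ point masses in $B(0,1)$ whose Fourier transform satisfies

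$$|\hat\sigma(\xi)-\hat\beta(\xi)|\le C(j/N)^{1/2}=Cj^{-2}R^{(1-n)/2}\qquad(|\xi|\le R^2).\tag{3.1}$$

Indeed, choose the points independently with density $\beta$. Apply (2.6) to $\pm\operatorname{Re}\hat\sigma(\xi)$ and $\pm\operatorname{Im}\hat\sigma(\xi)$ on a $1/N$-dense subset of $B(0,R^2)$ consisting of $2^{O(j)}$ points. The bound extends to the whole ball because both transforms have bounded gradients. The choice of $\sigma$ does not depend on $L$.

The function $w=\sigma*\beta_{1/R}-\beta$ is supported in $B(0,2)$, and $\operatorname{Lip}(w)\le CR^{n+1}$. We claim that

$$\|w*\kappa\|_2\le Cj^{-2}\tag{3.2}$$

for every probability measure $\kappa$ such that $\kappa(B(y,r))\le2L^3r$ for all $y,r$. For such a measure,

$$\|\beta_{1/R}*\kappa\|_2^2\le\|\beta_{1/R}*\kappa\|_\infty\le CR^{n-1}.$$

Plancherel's theorem and (3.1) therefore give

$$\|(\sigma-\beta)*\beta_{1/R}*\kappa\|_2^2\le Cj^{-4}+C\int_{|\xi|>R^2}|\hat\beta(\xi/R)|^2\,d\xi\le Cj^{-4},$$

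since $\hat\beta$ decreases faster than any power. Finally, $\|(\beta*\beta_{1/R}-\beta)*\kappa\|_2\le C/R$. This proves (3.2).

Let $\sigma_j$ be the image of $\sigma$ under $x\mapsto\delta_{j-1}x$. Let $\pi_j=\sigma_1*\dots*\sigma_j$, with $\pi_0$ the point mass at zero, and put $\mu_j=\pi_j*\beta_{\delta_j}$. These measures are supported in $B(0,2)$ and converge weakly to the infinite convolution $\mu$ of the $\sigma_j$. The support of $\mu$ is covered by $(j!)^5\delta_j^{1-n}$ balls of radius $2\delta_j$. Since $\delta_j=2^{-j(j+1)/2}$, its dimension is at most $n-1$.

Fix $X\in\mathscr X_L$ and write $\delta=\delta_{j-1}$. Then $\mu_j-\mu_{j-1}=\pi_{j-1}*w_\delta$. Divide $[0,1]$ into intervals $J=[\tau,\tau+\delta]$. For each pair $i=(z,J)$, where $z$ is an atom of $\pi_{j-1}$, put

$$p_i=\delta\,\pi_{j-1}(\{z\}),\qquad g_i=\frac1\delta\int_J(X_t)_*[w_\delta(\cdot-z)]\,dt,\qquad B_i=B(X_\tau(z),4L\delta).$$

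The function $g_i$ is supported in $B_i$, and

$$Q_X\mu_j-Q_X\mu_{j-1}=\sum_ip_ig_i.$$

To estimate $g_i$, replace $X_t$ by the affine mapping $x\mapsto X_t(z)+A(x-z)$, where $A=DX_\tau(z)$. By Lemma 2.2 with $\eta=L\delta$, this changes $g_i$ in $L_2$ by at most

$$CR^{n+1}\delta^\alpha\delta^{-n/2}\le Cj^{-2}\delta^{-n/2}.$$

After the replacement, $g_i$ becomes the image of $w*\kappa$ under $x\mapsto\delta Ax$, where $\kappa$ is the distribution of $\delta^{-1}A^{-1}X_t(z)$ for $t$ uniform on $J$. By (2.3), $\kappa(B(y,r))\le2L^3r$. Hence (3.2) gives

$$\|g_i\|_2\le Cj^{-2}\delta^{-n/2}.$$

The density $q=Q_X\mu_{j-1}$ is a mixture, with the same weights $p_i$, of probability measures supported in the balls $B_i$. Consequently

$$\Bigl\|\sum_ip_ig_i\Bigr\|_2^2\le Cj^{-4}\delta^{-n}\sum_{B_i\cap B_k\ne\varnothing}p_ip_k\le Cj^{-4}\delta^{-n}\iint_{|y-y'|\le16L\delta}q(y)q(y')\,dy\,dy'\le Cj^{-4}\|q\|_2^2.$$

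Thus

$$\|Q_X\mu_j\|_2\le(1+Cj^{-2})\|Q_X\mu_{j-1}\|_2.$$

The product of these factors converges, and $\|Q_X\mu_0\|_2\le C$. Passing to the weak limit, we obtain $\|Q_X\mu\|_2\le C$ for all $X\in\mathscr X_L$. Lemma 2.1 and the Cauchy–Schwarz inequality now give (0.3).

By (0.3), approximating $\varphi$ in $L_2(\mathbf R^n)$ by continuous functions with compact support approximates $\Phi$ uniformly on $\mathscr U_R$. Hence $\Phi$ is continuous and attains its minimum. The last assertion follows from Theorem 1.2, because the cost constructed there belongs to $L_2(\mathbf R^n)$. This proves Theorem 3.1.

Finally, if $f$ is affine in $u$ and $\Delta$ is convex, replacing a relaxed control by its mean shows that Theorems 2.1 and 3.1 yield ordinary optimal controls. These theorems concern continuity of the functional and existence of a minimum. We do not assert that the necessary conditions of [1] extend to singular distributions.

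## LITERATURE CITED

1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differential Equations, 27 (1991).
2. N. Pogodaev, "Optimal control of continuity equations," arXiv:1506.08932 (2015).
3. A. Carbery, F. Soria, and A. Vargas, "Localisation and weighted inequalities for spherical Fourier means," J. Anal. Math., 103, 133-156 (2007).
4. P. Shmerkin and V. Suomala, "Sets which are not tube null and intersection properties of random measures," J. London Math. Soc., 91, 405-422 (2015).
5. P. Shmerkin and V. Suomala, "Spatially independent martingales, intersections, and applications," Mem. Amer. Math. Soc., 251, No. 1195 (2018).
6. A. Chang and M. Csörnyei, "The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets," Proc. London Math. Soc., 118, 1084-1114 (2019).
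7. R. C. James, "Weakly compact sets," Trans. Amer. Math. Soc., 113, 129-140 (1964).
8. S. Simons, "A convergence theorem with boundary," Pacific J. Math., 40, 703-708 (1972).
9. A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," Usp. Mat. Nauk, 14, No. 2, 3-86 (1959).
10. R. Salem, "On singular monotonic functions whose spectrum has a given Hausdorff dimension," Ark. Mat., 1, 353-365 (1951).
11. M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," Ann. of Math., 175, 1001-1059 (2012).
12. J. Warga, Optimal Control of Differential and Functional Equations, New York (1972).
13. P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge (1995).
14. C. McDiarmid, "On the method of bounded differences," in: Surveys in Combinatorics, Cambridge (1989), pp. 148-188.
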